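# Assumption-Free Error Estimation for Random Fourier Features in the Operator Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Features (RFF) replace a large kernel matrix with a randomized approximation whose error is unknown. Yao, Erichson and Lopes (2023) proposed to bootstrap a small pilot set of features and extrapolate the resulting error estimate. Their theory covers the entrywise norm, without extrapolation. This paper analyzes the whole procedure in the operator norm, with *no conditions on the shift-invariant kernel, the data, or the number of data points*. As the pilot grows, three statements hold simultaneously for all larger numbers of features: (1) The extrapolated estimate does not fall below the true error quantile, up to a factor $1+o(1)$. (2) If the bootstrap samples have non-negligible relative spread, the estimate is asymptotically exact, so the method detects its own failures. (3) Any overestimate is within a logarithmic factor of an amount that no safe pilot-based rule can avoid. These results follow from a dimension-free theorem for sample covariance matrices of bounded vectors. It states that the operator-norm error is distributed approximately as the maximum of its Gaussian limit and a deterministic floor, and that resampling can only raise the floor.

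## 1 INTRODUCTION

Random Fourier Features (Rahimi and Recht, 2007) approximate an $n\times n$ kernel matrix by an average of random rank-one matrices. A user needs to know how large the error is, and how many features would make it acceptable. Yao et al. (2023) address both questions by resampling a pilot set of features and rescaling the result. In their experiments, a pilot of 50 features predicts the operator-norm error for up to 6000 features, with $n$ as large as 50000. Their theorem, however, treats only the largest entrywise error at the pilot size. The operator norm and the extrapolation step are left without a guarantee.

There is reason to doubt that a general guarantee exists. The approximation is a sample covariance matrix whose dimension far exceeds its sample size, and the bootstrap can be inconsistent for the spectrum of such a matrix (El Karoui and Purdom, 2019). Positive results therefore restrict the dimension, the eigenvalues, or the distribution of the features. But a user who cannot afford the kernel matrix is poorly placed to check its eigenvalues. What this user needs to know is whether the bootstrap can fail by being too optimistic, and whether it can fail without warning. We show that in the operator norm, asymptotically, it can do neither.

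**Contributions.**

1. We prove that the extrapolated bootstrap is safe for every kernel and dataset, including those for which it is inconsistent. The required pilot size does not depend on $n$, even logarithmically (Theorem 1).
2. We show that comparing two bootstrap quantiles, at no extra cost, certifies when the estimate is exact (Theorem 1).
3. We describe the law of the operator-norm error for general bounded vectors, including the regimes where Gaussian approximation is false (Theorem 2).
4. We show that the choice of norm is essential. The same procedure is unsafe in the entrywise and nuclear norms (Proposition 1).

### 1.1 Preliminaries on kernels and RFF

**Kernels.** Let $k$ be a continuous, shift-invariant, positive definite kernel on $\mathbb R^d$ with $k(0,0)=1$, and let $\rho$ be its spectral distribution. For fixed points $x_1,\dots,x_n$, put $K=(k(x_j,x_{j'}))_{j,j'}$. Its effective rank is $r=n/\|K\|$.

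**Random features.** For independent $W\sim\rho$ and $U\sim\mathrm{Uniform}[0,2\pi]$, the vector
$$z=\big(\sqrt2\cos(\langle x_j,W\rangle+U)\big)_{j\le n}$$
satisfies $\mathbf E zz^\top=K$. Given i.i.d. copies $z_1,z_2,\dots$, the approximation with $m$ features is $\tilde K_m=\frac1m\sum_{i\le m}z_iz_i^\top$.

### 1.2 Formalizing the error estimation problem

For a level $p=1-\alpha\in(0,1)$, define
$$\varepsilon_p(m)=\inf\{t:\mathbf P(\|\tilde K_m-K\|\le t)\ge p\}.$$
The goal is to estimate the whole curve $\{\varepsilon_p(m):m\ge s\}$ from a pilot $z_1,\dots,z_s$.

**Estimation criteria.** We call an estimate *safe* if it is at least $(1-o(1))\varepsilon_p(m)$, and *exact* if it equals $(1+o(1))\varepsilon_p(m)$. Both are required with probability tending to one as $s\to\infty$, uniformly in $m\ge s$.

### 1.3 Related work

Bootstrap consistency in the operator norm is known when the dimension is a small power of the sample size (Han et al., 2018). It is also known under polynomial eigenvalue decay with conditions on the standardized principal components (Lopes et al., 2023; Lopes, 2022). Modified bootstraps are available in high dimensions for models built from independent entries (Zhang et al., 2024; Ding et al., 2026). RFF need not satisfy any of these assumptions.

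Bounds that avoid such assumptions are generally not exact. Resampled and true errors are comparable in any norm up to constant factors (Giné and Zinn, 1990), and such comparisons yield confidence regions (Arlot et al., 2010; Maillard and Saumard, 2026). The empirical Bernstein inequality of Martinez-Taboada and Ramdas (2026) holds in finite samples, but it converges to a Bernstein radius rather than to the true quantile. Slightly inflating a bootstrap quantile, as we do, was studied for coordinatewise maxima by Deng (2020).

Gaussian comparisons for sums of random matrices were developed by Brailovskaya and van Handel (2024) and Tropp (2025, 2026). Their remainders involve the logarithm of the dimension and can exceed the norm itself in our setting. They also do not compare a sum with its resampled version.

Our proof borrows several ideas. Tropp (2025) combines Poissonization and interpolation with positivity of the derivatives of trace functions. Lemma A.2(a) is an elementary case of a theorem of Heinävaara (2023). The role of the third moment of bootstrap weights is familiar from Mammen (1993) and Deng and Zhang (2020). The use of the random phase $U$ to prevent degeneracy comes from Yao et al. (2023).

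**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Also, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Positive constants $c,C$ may change from line to line, and never depend on $n,d,k,s,m$ or the data.

## 2 METHOD

We analyze the method of Yao et al. (2023), with one addition: a second, lower quantile is recorded.

**Algorithm 1. (Error estimation with a diagnostic)**

**Input:** The pilot $z_1,\dots,z_s$, an integer $N$, and levels $0<\beta<p<1$.

**For** $j=1,\dots,N$ **do in parallel**

- Sample $z_1^\star,\dots,z_s^\star$ with replacement from the pilot.
- Compute $\varepsilon_j^\star=\|\frac1s\sum_i z_i^\star z_i^{\star\top}-\tilde K_s\|$.

**Return:** The empirical quantiles $\tilde\varepsilon_p$ and $\tilde\varepsilon_\beta$ of $\varepsilon_1^\star,\dots,\varepsilon_N^\star$, and the extrapolations $\tilde\varepsilon^{\rm ext}_p(m)=\sqrt{s/m}\,\tilde\varepsilon_p$ and $\tilde\varepsilon^{\rm ext}_\beta(m)=\sqrt{s/m}\,\tilde\varepsilon_\beta$.

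**Remarks.** The ratio $\tilde\varepsilon_p/\tilde\varepsilon_\beta$ is the diagnostic. If it is bounded away from 1, the estimate is exact. If it is close to 1, the estimate should be read as an upper bound.

## 3 COMPUTATIONAL EFFICIENCY

**Cost.** As Yao et al. (2023) explain, one QR factorization of the pilot reduces every iteration to an $s\times s$ problem. The total cost is then $O(ns^2+Ns^3)$. Our safety guarantee lets $s$ and $N$ depend only on the levels and the desired precision, so this cost is linear in $n$.

**Selecting the number of features.** Given a tolerance $\varepsilon_{\rm tol}$ and a fixed $\eta>0$, draw
$$\hat m=s\vee\big\lceil s(1+\eta)^2\tilde\varepsilon_p^2/\varepsilon_{\rm tol}^2\big\rceil$$
fresh features. Theorem 1(a) is simultaneous in $m$, so the tolerance is met with probability at least $p-o(1)$. When the diagnostic is bounded away from 1, $\hat m$ is also within a factor $(1+\eta)^2+o(1)$ of the smallest adequate $m\ge s$.

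## 4 THEORY

**Assumptions.** Fix $0<\beta<p<1$, and consider any sequence of problems in which $s\to\infty$ and $N\to\infty$. The kernel, the points, $n$ and $d$ may vary arbitrarily within the setting of Section 1.1.

**Theorem 1.** *Under these assumptions, the following hold.*

*(a) In probability,*
$$\sup_{m\ge s}\left|\frac{\tilde\varepsilon_p^{\rm ext}(m)}{\varepsilon_p(m)\vee\tilde\varepsilon_\beta^{\rm ext}(m)}-1\right|\to0.\tag{4.1}$$
*In particular, for every fixed $\eta>0$,*
$$\liminf\ \inf_{m\ge s}\mathbf P\Big(\|\tilde K_m-K\|\le(1+\eta)\tilde\varepsilon_p^{\rm ext}(m)\Big)\ge p.\tag{4.2}$$

*(b) If $\mathbf P(\tilde\varepsilon_p\ge(1+\eta)\tilde\varepsilon_\beta)\to1$ for some fixed $\eta>0$, then*
$$\sup_{m\ge s}\Big|\mathbf P\big(\|\tilde K_m-K\|\le\tilde\varepsilon_p^{\rm ext}(m)\big)-p\Big|\to0.$$

*(c) For every $\eta\in(0,1)$ there is $C=C(\eta,p)$ such that eventually, with probability at least $1-\eta$,*
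$$\tilde\varepsilon_p^{\rm ext}(m)\le(1+\eta)\varepsilon_p(m)+\frac{Cn\log s}{\sqrt{sm}}\quad\text{for all }m\ge s.$$
*In particular, the estimate is exact if $r\log^2(s)/s\to0$.*

**Remarks.** By (4.1), the estimate either matches the truth, or lies above it and matches the lower bootstrap quantile. The coverage statements hold whether or not the $m$ features include the pilot. The proof bounds the left side of (4.1) by
$$O_{\mathbf P}\Big(\min\big\{\sqrt{r/s},\ \log\log s/\log s\big\}^{1/9}+N^{-1/3}\Big).$$
This rate is slow and has not been optimized, so it does not numerically certify a pilot as small as $s=50$.

Theorem 1 follows from a non-asymptotic result in which $z$ is *any* random vector, with $K=\mathbf Ezz^\top$, such that
$$\|z\|^2\le R\ \text{ a.s.},\qquad\|K\|^2\le\tfrac23\big\|\mathbf E\|z\|^2zz^\top\big\|.\tag{4.3}$$
The second condition prevents $zz^\top$ from being nearly constant. It always holds for RFF. It also holds for vectors of constant length with $\operatorname{tr}K\ge\frac32\|K\|$, as arise in length-squared row sampling.

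Put $q_p(m)=\sqrt m\,\varepsilon_p(m)$ and $\tilde q_p=\sqrt s\,\tilde\varepsilon_p$. Let $q_p(\infty)$ be the $p$-quantile of $\|G_0\|$, where $G_0$ is a centered Gaussian matrix with the covariance of $zz^\top$.

**Theorem 2.** *There is $C=C(\beta,p)$ with the following property. Suppose (4.3) holds, $s\ge2$, $\eta\in(0,1)$ and $N\ge C\eta^{-3}$. Put $e_s=C\eta^{-10}R/\sqrt s$. Then*
$$\big|q_p(s)-\big(q_p(m)\vee q_\beta(s)\big)\big|\le\eta q_p(s)+e_s\quad\text{for all }s\le m\le\infty.\tag{4.4}$$
*Moreover, with probability at least $1-\eta$,*
$$\big|\tilde q_p-\big(q_p(m)\vee\tilde q_\beta\big)\big|\le\eta\tilde q_p+e_s\quad\text{for all }s\le m\le\infty,\tag{4.5}$$
$$\tilde q_p\le(1+\eta)q_p(\infty)+e_s+C\eta^{-1}R\log(s)/\sqrt s.\tag{4.6}$$

**Remarks.** The remainder $e_s$ is a constant multiple of the bound on one summand, with no logarithm. Taking $m=\infty$ and $\beta$ small in (4.4) shows that $\sqrt s\|\tilde K_s-K\|$ is distributed approximately as $\|G_0\|\vee\tau$ for a deterministic floor $\tau$. By (4.5), the bootstrap law has the same form, with a floor at least as high.

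The proof has three steps. First, because the summands have rank one, a bootstrap error matrix has only a bounded number of eigenvalues noticeably beyond any fixed quantile of its norm. Second, a convexity argument transfers this bound to every larger sample size, to the Gaussian limit, and to all interpolations between them. Third, a Gaussian approximation at such a level depends only on those few eigenvalues, so the dimension never enters.

Theorem 2 also gives a certificate for the relative spectral error
$$\Delta=\|(K+\lambda I)^{-1/2}(\tilde K_s-K)(K+\lambda I)^{-1/2}\|,$$
which controls the risk of kernel ridge regression with RFF (Avron et al., 2017).

**Corollary 1.** *For RFF and $\lambda>0$, let $\tilde\Delta_p$ be the output of Algorithm 1 on the vectors $(\tilde K_s+\lambda I)^{-1/2}z_i$. With $s,\eta,N$ as in Theorem 2,*
$$\mathbf P\Big(\frac{\Delta}{1+\Delta}\le(1+\eta)\tilde\Delta_p+\frac{Cn}{\eta^{10}\lambda s}\Big)\ge p-\eta.$$

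## 5 EXAMPLES

One explicit example shows the limits of these results. Take $k(x,x')=(1-|x-x'|)_+$ on $\mathbb R$ and $x_j=j$, so that $K=I_n$.

**Proposition 1.** *In this example, let $s,N\to\infty$ and let $n$ grow sufficiently fast. Then the ratio $\tilde\varepsilon_p/\varepsilon_p(s)$ is*

- *$(1+o_{\mathbf P}(1))\log s/\log\log s$ in the operator norm,*
- *$1/e+o_{\mathbf P}(1)$ in the nuclear norm,*
- *at most $2/e+o_{\mathbf P}(1)$ in the entrywise norm.*

*In the last two cases, the coverage probability tends to zero.*

**Proposition 2.** *Suppose a function $\hat\varepsilon$ of the pilot alone satisfies $\mathbf P(\hat\varepsilon\ge\varepsilon_p(m)/2)\ge0.9$ for every kernel and dataset. If $m\ge Cs$ and $n$ is large enough, then in this example $\mathbf P(\hat\varepsilon\ge cn/\sqrt{sm})\ge0.8$, although $\varepsilon_p(m)\le2n/m$.*

**Discussion of results.** Proposition 1 shows that safety cannot be upgraded to exactness in general. It also shows that the entrywise theorem of Yao et al. (2023) needs some restriction on $n$, whereas Theorem 1 needs none. The additive term in Theorem 1(c) is sharp for the bootstrap up to a factor $\log\log s$, and for all safe pilot-based rules up to a factor $\log s$.

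## 6 CONCLUSION

In the operator norm, bootstrapping and extrapolating a pilot is asymptotically safe on every RFF problem, and the spread of the bootstrap samples certifies when it is exact. We have not determined whether (4.2) holds with $\eta=0$ when that spread vanishes. It also remains open to characterize the norms for which the bootstrap is always safe.

# Supplementary Material

Appendix A proves Theorem 2. Appendix B deduces Theorem 1 and Corollary 1. Appendix C proves Propositions 1 and 2.

## A Proof of Theorem 2

Rescale so that $R=1$. Put
$$X=zz^\top,\quad Y=X-K,\quad V=\mathbf EX^2,\quad\nu^2=\|V\|,\quad\sigma^2=s\nu^2,$$
with subscripts denoting i.i.d. copies. Then $\|Y\|\le1$, $\|Y\|_F\le2$ and $\mathbf EY^2=V-K^2$. Since $X$ has rank one, $\langle A,X\rangle^2\le\|AX\|_F^2$ for symmetric $A$. Hence, when $\|A\|_F\le1$,
$$\mathbf E\langle A,Y\rangle^2\le\mathbf E\langle A,X\rangle^2\le\nu^2,\qquad\|K\|_F\le\nu,\qquad\langle A,Y\rangle^2\le4\|AY\|_F^2+6\nu^2.\tag{A.1}$$

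Define
$$S_m=\sqrt{s/m}\sum_{i\le m}Y_i,\qquad G=\sqrt s\,G_0,\qquad B=\sum_{i\le s}\xi_iY_i.$$
We treat two cases together. In the *sampling case*, $\xi_i\equiv1$. In the *bootstrap case*, the variables $\xi_i+1$ are i.i.d. Poisson(1) and independent of the features. In both cases $\mathbf E\xi^2=\mathbf E\xi^3=1$. The scale of the problem is
$$L=1+\sigma+(\mathbf E\|B\|^6)^{1/6}.$$
Bounding $\|B\|$ by $\|B\|_F$ gives $L\le C\sqrt s$.

The letter $S$ denotes either $B$ or some $S_m$ with $m\ge s$. Thus $S=\sum_{i\le m}\omega_iY_i$ for i.i.d. weights with $m\mathbf E\omega^2=s$. With $G$ independent of $S$ and $\theta\in[0,1]$, put
$$H_\theta=\sqrt\theta\,S+\sqrt{1-\theta}\,G,\qquad\Gamma=\Big\|\sum_i\omega_i^2Y_i^2\Big\|+\nu^2\sum_i\omega_i^2.$$

For $t\ge0$, let $\Pi_t(A)$ be the spectral projector of $A$ onto its eigenvalues outside $[-t,t]$, and let
$$D_t(A)=\Big(\sum_a(|\lambda_a(A)|-t)_+^3\Big)^{1/3}.$$
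The function $D_t$ is convex, being a symmetric convex function of the eigenvalues (Davis, 1957). It is 1-Lipschitz in $\|\cdot\|_F$ by the Hoffman–Wielandt inequality. Also,
$$\|A\|\le t+D_t(A),\qquad\operatorname{tr}\Pi_{t+\delta}(A)\le D_t(A)^3/\delta^3.\tag{A.2}$$

Given $\eta\in(0,1/2]$, call $t$ *admissible for $S$* if $\mathbf ED_t(H_\theta)\le C_0L\eta^{-1/2}$ for all $\theta$. Here $C_0$ is an absolute constant large enough for Lemmas A.3 and A.4. All constants in the lemmas below are absolute.

### A.1 Concentration

**Lemma A.1.** *We have $\|\Gamma\|_{L^3}\le CL^2$ and $\|D_t(H_\theta)\|_{L^6}\le\mathbf ED_t(H_\theta)+CL$. If $\mathbf P(\|H_\theta\|\le t)\ge\eta$, then $\|D_t(H_\theta)\|_{L^6}\le CL\eta^{-1/2}$.*

*Proof.* With independent random signs $\epsilon_i$, we have $\sum\xi_i^2Y_i^2=\mathbf E_\epsilon(\sum\epsilon_i\xi_iY_i)^2$. By symmetrization, the operator norm of this matrix is at most $4L^2$ in $L^3$. Averaging over $\xi$ gives the same bound for $\sum_{i\le s}Y_i^2$. Averaging over subsets of size $s$ then gives it for $\frac sm\sum_{i\le m}Y_i^2$. The second term of $\Gamma$ is at most $C\sigma^2$ in $L^3$.

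Condition on $G$. Let $D=D_t(H_\theta)$, and let $D^{(i)}$ be its value when the $i$th summand is replaced by an independent copy. Write $\mathbf E'$ for expectation over the copies. If $A$ is a subgradient of $D_t$ at $H_\theta$, then $\|A\|_F\le1$, and (A.1) gives
$$v_+:=\sum_i\mathbf E'(D-D^{(i)})_+^2\le\sum_i\omega_i^2\langle A,Y_i\rangle^2+\sigma^2\le6\Gamma+\sigma^2.$$
For functions of independent variables, $\operatorname{var}D\le\mathbf Ev_+$ by the Efron–Stein inequality, and $\|(D-\mathbf ED)_+\|_{L^6}\le C\|v_+\|_{L^3}^{1/2}$ by Boucheron et al. (2005, Theorem 2). We apply these conditionally on $G$. The function $\mathbf E[D\mid G]$ is 1-Lipschitz in $G$, so it has sub-Gaussian fluctuations of size $\sigma$ by (A.1). This proves the second claim and shows that $\operatorname{var}D\le CL^2$. Finally, if $\mathbf P(D=0)\ge\eta$, then $\eta(\mathbf ED)^2\le\operatorname{var}D$. ∎

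### A.2 Admissible levels

Write $\partial_Q$ for differentiation in the direction $Q$. In an eigenbasis of $A$, the Daleckii–Krein formula (see Bhatia, 1997) gives, for smooth $f$,
$$\partial_Q^j\operatorname{tr}f(A)=(j-1)!\sum_{a_1,\dots,a_j}f'[\lambda_{a_1},\dots,\lambda_{a_j}]\,Q_{a_1a_2}\cdots Q_{a_ja_1}.\tag{A.3}$$
The brackets denote divided differences. By the Hermite–Genocchi formula, $(j-1)!f'[\lambda_1,\dots,\lambda_j]$ is the mean of $f^{(j)}(\sum u_l\lambda_l)$ when $u$ is uniform on the simplex.

**Lemma A.2.** *Let $\varphi(w)=\operatorname{tr}f(A+wzz^\top)$ with $f$ smooth and $\|z\|\le1$.*

*(a) If $f^{(j)}\ge0$, then $\varphi^{(j)}\ge0$.*

*(b) If $\kappa>0$ and $0\le f'''\le\kappa f''$, then $0\le\varphi'''\le6\kappa\varphi''$.*

*Proof.* For $Q=zz^\top$, the product in (A.3) is $z_{a_1}^2\cdots z_{a_j}^2$. This proves (a).

For (b), suppose $\lambda_3\le\lambda_2$. Since $f''$ is nonnegative and nondecreasing, and $u_1$ has density at most 2,
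$$2f'[\lambda_1,\lambda_2,\lambda_3]\le\kappa\,\mathbf Ef''(u_1\lambda_1+(1-u_1)\lambda_2)\le2\kappa f'[\lambda_1,\lambda_2].$$
For any ordering, the left side is therefore at most $2\kappa$ times the sum of the three pairwise divided differences. Sum this bound against the weights $z_a^2$, whose total is at most 1. ∎

**Poissonization.** The centered summands $Y_i$ do not have rank one, so we pass to a process whose jumps do. Let $M\sim\mathrm{Poisson}(m)$ and $\zeta\sim N(0,1)$ be independent of everything else. Put $G'=G+\sqrt s\,\zeta K$, so that $\operatorname{var}\langle A,G'\rangle=s\mathbf E\langle A,X\rangle^2$. For $a\in(0,1]$, define
$$P=a\sqrt\theta\Big(\sum_{i\le M}\omega_iX_i-m(\mathbf E\omega)K\Big)+a\sqrt{1-\theta}\,G'.$$

Let $H'$ be $H_\theta$ with its sum running to $M$ instead of $m$. Adding independent centered terms increases the mean of a convex function, and $\mathbf P(M\ge m)\ge1/2$. Therefore $\mathbf ED_t(aH_\theta)\le2\mathbf ED_t(aH')$. The difference $P-aH'$ is $K$ times a scalar with second moment $a^2s$. Hence
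$$\mathbf ED_t(aH_\theta)\le2\sigma+2\Big(\mathbf E\operatorname{tr}(P-t)_+^3+\mathbf E\operatorname{tr}(-P-t)_+^3\Big)^{1/3}.\tag{A.4}$$

Each of $\pm P$ is the time-one value of a Lévy process. With $\varphi$ as in Lemma A.2, put $\Psi(w)=\int_0^1(1-u)\varphi''(uw)\,du$. Let $\hat\omega$ be independent of $z$ with law $w^2\mathbf P(\omega\in dw)/\mathbf E\omega^2$. By Taylor's formula, the generator of this process, applied to $\operatorname{tr}f$ at $A$, equals
$$a^2s\,\mathbf E\big[\theta\,\Psi(\pm a\sqrt\theta\,\hat\omega)+(1-\theta)\Psi(0)\big].\tag{A.5}$$

We use the following standard comparison. If two Lévy processes have generators with $\mathcal L_1F\le\mathcal L_2F$ everywhere, then $\mathbf EF(P_1(1))\le\mathbf EF(P_2(1))$. To see this, take them independent and differentiate $\mathbf EF(P_1(1-u)+P_2(u))$ in $u$. This is justified below because all moments are finite and $F$ and its first two derivatives grow polynomially.

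**Lemma A.3.** *Let $b$ be the $\eta$-quantile of $\|B\|$. Then $\tau=(1+s^{-1/3})b$ is admissible for $B$ and for every $S_m$ with $m\ge s$.*

*Proof.* Take $a=(1+s^{-1/3})^{-1}$ and an independent $M^\circ\sim\mathrm{Poisson}(a^2s)$. Define
$$P^\circ=\sum_{i\le M^\circ}\xi_iX_i-a^2s(\mathbf E\xi)K.$$
Its generator is $a^2s\,\mathbf E\Psi(\hat\xi)$, and $\mathbf E\hat\xi=\mathbf E\xi^3=1$.

Suppose $f''',f''''\ge0$, and fix $A$ and $z$. By Lemma A.2(a), $\Psi$ is nondecreasing and convex. Jensen's inequality gives
$$\Psi(w)\le\Psi(1)\le\mathbf E\Psi(\hat\xi)\quad\text{for all }w\le1.$$
Since $\xi\ge-1$, every argument of $\Psi$ in (A.5) is at most 1, except when $S=B$ in the bootstrap case and the sign is positive. In that situation, with $v=a\sqrt\theta\le1$,
$$\mathbf E\Psi(v\hat\xi)\le v\mathbf E\Psi(\hat\xi)+(1-v)\Psi(0)\le\mathbf E\Psi(\hat\xi).$$
So the generator of $P^\circ$ dominates those of $\pm P$. Applying this to mollifications of $(x-b)_+^3$ and passing to the limit gives
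$$\mathbf E\operatorname{tr}(\pm P-b)_+^3\le\mathbf ED_b(P^\circ)^3.$$

Let $B^\circ=\sum_{i\le M^\circ}\xi_iY_i$. The difference $P^\circ-B^\circ$ is $K$ times a scalar of $L^3$ norm at most $C\sqrt s$, so
$$\|D_b(P^\circ)\|_{L^3}\le\|D_b(B^\circ)\|_{L^3}+C\sigma.$$
Given $M^\circ=j\le s$, Jensen's inequality bounds the mean of $D_b(B^\circ)^3$ by $\mathbf ED_b(B)^3$. This is at most $CL^3\eta^{-3/2}$ by Lemma A.1. Given $M^\circ=j>s$, the mean is at most $Cj^3$. Since $s-a^2s\ge s^{2/3}/2$, we have $\mathbf P(M^\circ>s)\le e^{-cs^{1/3}}$. By Cauchy–Schwarz, these values of $j$ contribute at most $C$.

The lemma now follows from (A.4) and the identity $D_\tau(H_\theta)=D_b(aH_\theta)/a$. ∎

From here on, $\gamma_p$ denotes the $p$-quantile of $\|G\|$.

**Lemma A.4.** *If $L\ge1/\eta$, then $\tau'=(1+\eta)\gamma_\eta+C\eta^{-1}\log s$ is admissible for $B$.*

*Proof.* Choose $\kappa=c\eta$ so that $\mathbf Ee^{6\kappa|\hat\xi|}\le(1+\eta)^2$. Put $t_1=(1+\eta)\gamma_\eta$ and $\tau'=t_1+\kappa^{-1}\log s$. Define $f$ by $f(0)=f'(0)=0$ and
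$$f''(x)=6\kappa^{-1}\log\big(1+e^{\kappa(x-\tau')}\big).$$
Then $0\le f'''\le\min\{6,\kappa f''\}$ and $f''(t_1)\le6/(\kappa s)$. Integrating twice gives
$$(x-\tau')_+^3\le f(x)\le(x-t_1)_+^3+3x^2/(\kappa s).$$

By Lemma A.2(b), $\Psi(w)\le e^{6\kappa|w|}\Psi(0)$. So (A.5), with $a=1$, is at most $(1+\eta)^2s\,\mathbf E\Psi(0)$, which is the generator for $(1+\eta)G'$. Since $\mathbf E\|G'\|_F^2\le s$,
$$\mathbf E\operatorname{tr}(\pm P-\tau')_+^3\le\mathbf E\operatorname{tr}f((1+\eta)G')\le8\,\mathbf ED_{\gamma_\eta}(G')^3+C/\kappa.$$
Now use $D_{\gamma_\eta}(G')\le D_{\gamma_\eta}(G)+\sigma|\zeta|$, Lemma A.1 with $\theta=0$, and (A.4). ∎

### A.3 Gaussian approximation above an admissible level

**Lemma A.5.** *For $u,\delta>0$, there is a smooth function $F$ with $1\{\|A\|\le u\}\le F(A)\le1\{\|A\|\le u+\delta\}$ such that, for any values $Y,Y'$ of $zz^\top-K$,*
$$|\partial_Y^2F(A)|\le C\delta^{-2}\big(\|\Pi_u(A)Y\|_F^2+\nu^2\big),$$
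$$|\partial_Y\partial_{Y'}^2F(A)|\le C\delta^{-3}\big(\|\Pi_u(A)Y\|_F^2+\|\Pi_u(A)Y'\|_F^2+\nu^2\big).$$

*Proof.* Take a smooth $f:\mathbb R\to[0,1]$ that vanishes on $[-u,u]$, equals 1 when $|x|\ge u+\delta$, and satisfies $|f^{(j)}|\le C\delta^{-j}$ for $j\le3$. Fix a smooth $h:\mathbb R\to[0,1]$ with $h(0)=1$ and $h=0$ on $[1,\infty)$. Put $T=\operatorname{tr}f$, $F=h\circ T$ and $\Pi=\Pi_u(A)$.

A term of (A.3) vanishes unless one of its eigenvalues lies outside $[-u,u]$. Also, for every $a$,
$$\sum_{b,c}|Q_{ab}Q_{bc}Q_{ca}|\le\|Q\|_F\sum_bQ_{ab}^2.$$
Therefore
$$|\partial_Q^2T|\le C\delta^{-2}\|\Pi Q\|_F^2,\qquad|\partial_Q^3T|\le C\delta^{-3}\|Q\|_F\|\Pi Q\|_F^2.$$

The derivatives of $F$ vanish unless $T(A)\le1$. In that case, the inequality $f'^2\le2\|f''\|_\infty f$ for nonnegative functions gives $\|f'(A)\|_F\le C/\delta$. Thus $|\partial_QT|\le C\delta^{-1}|\langle J,Q\rangle|$ for a matrix $J=J\Pi$ with $\|J\|_F\le1$. For $\|Q\|_F\le4$ and $j=2,3$, the chain rule gives
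$$|\partial_Q^jF|\le C\delta^{-j}\big(\|\Pi Q\|_F^2+\langle J,Q\rangle^2\big).$$
Conclude using the last bound in (A.1) and the identity $6\partial_Y\partial_{Y'}^2=\partial_{Y+Y'}^3+\partial_{Y-Y'}^3-2\partial_Y^3$. ∎

**Lemma A.6.** *If $u\ge\delta\ge2$, $|w|\le1$ and $\|Y\|\le1$, then*
$$\|\Pi_u(A+wY)Y\|_F\le2\|\Pi_{u-\delta}(A)Y\|_F,\qquad\operatorname{tr}\Pi_u(A+wY)\le\operatorname{tr}\Pi_{u-\delta}(A).$$

*Proof.* The second claim is Weyl's inequality. For the first, put $\Pi'=\Pi_u(A+wY)$ and $\Pi=\Pi_{u-\delta}(A)$. If $(A+wY)e'=\mu e'$ and $Ae=\lambda e$, then
$$(\mu-\lambda)\langle e',e\rangle=w\langle e',Ye\rangle.$$
Summing squares over $|\mu|>u$ and $|\lambda|\le u-\delta$ gives $\|\Pi'(I-\Pi)\|_F\le\|\Pi'Y\|_F/\delta$. Hence
$$\|\Pi'Y\|_F\le\|\Pi Y\|_F+\|\Pi'(I-\Pi)\|_F\|Y\|\le\|\Pi Y\|_F+\tfrac12\|\Pi'Y\|_F.\qquad∎$$

**Lemma A.7.** *Suppose $L\ge\eta^{-9}$ and put $\delta=\eta L$. Let $t$ be admissible for $S$, let $u\ge t+2\delta$, and let $F$ be as in Lemma A.5. Then*
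$$|\mathbf EF(S)-\mathbf EF(G)|\le C\eta.$$
*If $S=B$ in the bootstrap case, then also $\operatorname{var}\big(\mathbf E[F(B)\mid z_1,\dots,z_s]\big)\le C\eta^9$.*

*Proof.* Let $I(\omega)$ be the interval between $0$ and $\omega$. For any function $\Theta\ge0$,
$$\mathbf E\Big[(\omega^2+\mathbf E\omega^2)\int_{I(\omega)}\Theta\Big]\le C\,\mathbf E\Big[\omega^2\sup_{|w-\omega|\le1}\Theta(w)\Big].\tag{A.6}$$
This is immediate for a constant weight $\omega\le1$. For the Poisson weight, split the integral into unit intervals and use $\sum_{l\ge j}(1+l^2)\mathbf P(\xi=l)\le Cj^2\mathbf P(\xi=j)$ for $j\ge1$.

Fix $\theta$, let $A_i=H_\theta-\sqrt\theta\,\omega_iY_i$, and put $A_i(w)=A_i+\sqrt\theta\,wY_i$. Define
$$\Theta_i(w)=\|\Pi_u(A_i(w))Y_i\|_F^2+\nu^2\operatorname{tr}\Pi_u(A_i(w))+\nu^2.$$
This function does not depend on $\omega_i$. Let $\Pi=\Pi_{u-\delta}(H_\theta)$. Applying (A.6) and then Lemma A.6 at $A_i(\omega_i)=H_\theta$ gives
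$$\begin{aligned}\sum_i\mathbf E\Big[(\omega_i^2+\mathbf E\omega^2)\int_{I(\omega_i)}\Theta_i\Big]&\le C\,\mathbf E\sum_i\omega_i^2\big(\|\Pi Y_i\|_F^2+\nu^2\operatorname{tr}\Pi+\nu^2\big)\\&\le C\,\mathbf E[(1+\operatorname{tr}\Pi)\Gamma]\ \le\ C\eta^{-9/2}L^2.\end{aligned}\tag{A.7}$$
The last step uses Cauchy–Schwarz, together with $\|\operatorname{tr}\Pi\|_{L^2}\le\delta^{-3}\|D_t(H_\theta)\|_{L^6}^3\le C\eta^{-9/2}$ from (A.2), admissibility and Lemma A.1.

Let $Y'$ be an independent copy of $Y$. Gaussian integration by parts and the identity $\mathbf E\,\omega_i\partial_{Y_i}F(A_i)=0$ give
$$2\frac d{d\theta}\mathbf EF(H_\theta)=\sum_i\mathbf E\Big[\omega_i\int_0^{\omega_i}\partial_{Y_i}^2F(A_i(w))\,dw-(\mathbf E\omega^2)\,\partial_{Y'}^2F(A_i(\omega_i))\Big].$$
If both arguments of $F$ are replaced by $A_i$, the two terms cancel in expectation. Bound the replacement errors by integrating third derivatives over $I(\omega_i)$. Then use Lemma A.5 and the bound $\mathbf E\|\Pi_0Y'\|_F^2\le\nu^2\operatorname{tr}\Pi_0$ for a fixed projector $\Pi_0$. The total error is at most $C\delta^{-3}$ times the left side of (A.7), so
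$$\Big|\frac d{d\theta}\mathbf EF(H_\theta)\Big|\le C\eta^{-15/2}/L\le C\eta.$$

For the variance, take $\theta=1$. Put $\bar F=\mathbf E_\xi F(B)$ and $\bar F_i=\mathbf E_\xi F(A_i)$, noting that $\bar F_i$ does not depend on $z_i$. Since $\mathbf E\xi_i=0$, Taylor's formula gives
$$|\bar F-\bar F_i|\le\mathbf E_\xi\Big[|\xi_i|\int_{I(\xi_i)}|\partial_{Y_i}^2F(A_i(w))|\,dw\Big].$$
By Lemma A.5, each of these terms is at most $C\delta^{-2}$. By (A.7), their expected sum is at most $C\delta^{-2}\eta^{-9/2}L^2$. The Efron–Stein inequality gives
$$\operatorname{var}\bar F\le\sum_i\mathbf E(\bar F-\bar F_i)^2\le C\eta^{-17/2}L^{-2}\le C\eta^9.\qquad∎$$

### A.4 Resampling and scale

Let $S^\star=\sum_{j\le s}(z_j^\star z_j^{\star\top}-\tilde K_s)$. Given the pilot, the variables $s\varepsilon_j^\star$ are i.i.d. copies of $\|S^\star\|$.

**Lemma A.8.** *In the bootstrap case, $S^\star$ and $B$ can be coupled over the same pilot so that $\mathbf E\|S^\star-B\|^2\le CL$.*

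*Proof.* We first show that for every distribution on the unit ball and every $l$,
$$\mathbf E\Big\|\sum_{j\le l}Y_j\Big\|^2\le C(1+l\|V\|_F).\tag{A.8}$$
Expand the square of the sum. By orthogonality, $\mathbf E\|\sum_{i\ne j}Y_iY_j\|_F^2\le2l^2\|V\|_F^2$. Next, $\|\sum Y_j^2\|\le2\|\sum X_j^2\|+2l\|V\|$. The matrix $\sum X_j^2$ has the same norm as the Gram matrix of the vectors $\|z_j\|z_j$. That Gram matrix has diagonal entries at most 1 and off-diagonal entries with second moment $\|V\|_F^2$. This proves (A.8).

Now stop the resampling after an independent number $M\sim\mathrm{Poisson}(s)$ of draws instead of $s$ draws. The multiplicities $1+\xi_i$ are i.i.d. Poisson(1), and the stopped sum equals
$$B-\Big(\sum_i\xi_i\Big)(\tilde K_s-K).$$
The last term has mean squared Frobenius norm at most 1. The stopped sum differs from $S^\star$ by $|M-s|$ terms. Apply (A.8) to the empirical distribution of the pilot, with $\tilde V=\frac1s\sum X_i^2$. We have $\mathbf E|M-s|\le\sqrt s$ and
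$$\mathbf E\|\tilde V\|_F\le\|V\|_F+s^{-1/2}\le\nu+s^{-1/2},$$
because $\operatorname{tr}V\le1$. The resulting bound is $C(1+\sigma)$. ∎

**Lemma A.9.** *If $L$ exceeds an absolute constant, then $\mathbf P(\|B\|\ge cL)\ge c$.*

*Proof.* Let $\mu=\max_i|\xi_i|\|Y_i\|$. In the sampling case, $\mu\le1$.

In the bootstrap case, symmetrization gives $\mathbf E\mu\le2\mathbf E\|B\|$. At $x=4\mathbf E\|B\|$ we therefore have $\mathbf P(\mu>x)\le1/2$, and independence gives $s\mathbf P(|\xi|\|Y\|>x)\le1$. For all $y\ge0$, the Poisson weight satisfies $\mathbf P(|\xi|>y+1)\le\frac12\mathbf P(|\xi|>y)$. Since $\|Y\|\le1$, it follows that $\mathbf P(\mu>x+j)\le2^{-j}$.

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) now gives, in both cases,
$$(\mathbf E\|B\|^6)^{1/6}\le C(\mathbf E\|B\|+\|\mu\|_{L^6})\le C(1+\mathbf E\|B\|).$$
By (4.3), $\mathbf E\|B\|^2\ge s\|V-K^2\|\ge\sigma^2/3$. Hence $L\le C(1+\mathbf E\|B\|)$, and the Paley–Zygmund inequality completes the proof. ∎

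**Concluding the proof of Theorem 2.** Constants may now depend on $\beta$ and $p$. Write $x_p(m)=\sqrt s\,q_p(m)$ for the quantile of $\|S_m\|$, so that $x_p(\infty)=\gamma_p$, and put $\tilde x_p=\sqrt s\,\tilde q_p$. It suffices to prove the theorem for small $\eta$, with errors and failure probabilities $C\eta$ in place of $\eta$.

*Step 1: small $L$.* Suppose $L<\eta^{-9}$. Lemma A.3, applied with $1/2$ in place of $\eta$, and (A.2) bound $\mathbf E\|S_m\|$ and $\mathbf E\|G\|$ by $CL$. In the bootstrap case, Lemma A.8 and Markov's inequality give $\tilde x_p\le CL/\eta$ with probability at least $1-\eta$. All relevant quantiles are thus at most $C\eta^{-10}$, and the claims hold because of the term $e_s$. From now on, assume $L\ge\eta^{-9}$ and put $\delta=\eta L$.

*Step 2: Gaussian quantiles.* Let $\sigma_*\le\sigma$ be the largest standard deviation of $v^\top Gv$ over unit vectors $v$, and let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry gives $\gamma_{p''}-\gamma_{p'}\le\sigma_*(\Phi^{-1}(p'')-\Phi^{-1}(p'))$ for $p'<p''$. Also, $\gamma_{p'}\ge\sigma_*\Phi^{-1}((1+p')/2)$. For levels in a fixed compact subset of $(0,1)$, it follows that
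$$\gamma_{p''}-\gamma_{p'}\le C(p''-p')\min\{\sigma,\gamma_{p'}\}.\tag{A.9}$$

*Step 3: quantiles above an admissible level.* Let $\Lambda$ be the distribution function of $\|G\|$, and let $t$ be admissible for $S$. By Lemma A.7, the distribution function $\mathcal H$ of $\|S\|$ satisfies, for every $u\ge t+4\delta$,
$$\Lambda(u-2\delta)-C\eta\le\mathcal H(u)\le\Lambda(u+2\delta)+C\eta.\tag{A.10}$$

In the bootstrap case, with $t$ admissible for $B$, the same bound holds for the empirical distribution function of $s\varepsilon_1^\star,\dots,s\varepsilon_N^\star$. It holds at each fixed such $u$ with probability at least $1-C\eta$, because each of the following fails with probability at most $C\eta$:

- $\mathbf P(\|S^\star-B\|>\delta\mid\text{pilot})\le\eta$, by Lemma A.8 and Markov's inequality.
- The conditional means of the test functions with thresholds $u-2\delta$ and $u+\delta$ are within $\eta$ of their means, by Lemma A.7 and Chebyshev's inequality.
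- The Monte Carlo error at $u$ is at most $\eta$, since $N\ge\eta^{-3}$.

For a large constant $C'$, apply (A.10) at $u_+=(\gamma_{p+C'\eta}+2\delta)\vee(t+4\delta)$. Also apply it at $u_-=\gamma_{p-C'\eta}-3\delta$, provided $u_-\ge t+4\delta$. The $p$-quantile $y_p$ of $\mathcal H$ is then at most $u_+$, and it exceeds $u_-$ under that proviso. By (A.9), in either event,
$$|(y_p\vee t)-(\gamma_p\vee t)|\le C\delta.\tag{A.11}$$

*Step 4: the floor.* Take $t=\tau$ from Lemma A.3. We have $b\le2L$, and $s\ge cL^2\ge c\eta^{-18}$. Hence $\tau\le b+C\delta$.

Let $y_p,y_\beta$ now denote $x_p(s),x_\beta(s)$ in the sampling case and $\tilde x_p,\tilde x_\beta$ in the bootstrap case. Applying (A.11) twice gives
$$|(y_p\vee\tau)-(x_p(m)\vee\tau)|\le C\delta\quad\text{for all }s\le m\le\infty.\tag{A.12}$$
The bound for $x_p(m)$ is deterministic, so one event serves all $m$.

We also have $y_\beta\ge\tau-C\delta$. In the sampling case, this follows from $\beta\ge\eta$. In the bootstrap case, Lemma A.8 gives $\mathbf P(\|S^\star\|<b-\delta)\le C\eta$. By Markov's inequality, the fraction of bootstrap samples below $b-\delta$ is less than $\beta$ with probability at least $1-C\eta$.

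Since $\tau-C\delta\le y_\beta\le y_p$, (A.12) yields
$$|y_p-(x_p(m)\vee y_\beta)|\le C\eta L.\tag{A.13}$$

*Step 5: relative error.* By Lemma A.9, there is an absolute level $p_0<1$ at which the quantile of $\|B\|$ is at least $cL$. For small $\eta$, (A.11) at level $p_0$ gives $\gamma_{p_0}\vee\tau\ge cL$. By (A.9), $\gamma_p\vee\tau\ge cL$. Step 4 then gives $y_p\ge cL$. Thus (A.13) proves (4.4) and (4.5), with no additive term.

Finally, (A.11) with $t=\tau'$ from Lemma A.4 gives
$$\tilde x_p\le(1+\eta)\gamma_p+C\eta^{-1}\log s+C\eta\tilde x_p,$$
which proves (4.6). ∎

## B Proofs of Theorem 1 and Corollary 1

**Lemma B.1.** *For RFF, (4.3) holds with $R=2n$, and its second condition holds for every linear image of $z$. In the bootstrap case, for large $s$,*
$$L\ge c\big(\sqrt{s/r}\vee(\log s/\log\log s)\big).$$
*Also, $q_p(\infty)\ge cn/\sqrt r$ with $c=c(p)$.*

*Proof.* Condition on $W$. After shifting $U$, we can write $z=\sqrt2(a\cos U+b\sin U)$ with $a\perp b$ and $\|a\|^2+\|b\|^2=n$. For every $v$,
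$$\mathbf E_U\langle v,z\rangle^4=\tfrac32(\mathbf E_U\langle v,z\rangle^2)^2.$$
Jensen's inequality gives $\mathbf E\langle v,z\rangle^4\ge\frac32(\mathbf E\langle v,z\rangle^2)^2$. This property passes to linear images, and it implies the second condition of (4.3) when $v$ is a leading unit eigenvector.

Direct integration gives
$$\mathbf E_U\|z\|^2zz^\top=\tfrac12(3\|a\|^2+\|b\|^2)aa^\top+\tfrac12(\|a\|^2+3\|b\|^2)bb^\top\succeq\tfrac n2\mathbf E_Uzz^\top.$$
After rescaling to $R=1$, this shows $\sigma^2\ge s/(8r)$. By Gaussian concentration and Step 2 above, $\sigma^2/3\le\mathbf E\|G\|^2\le C\gamma_p^2$. This proves the bound on $q_p(\infty)$.

If $r\le2$, then $L\ge\sqrt s/4$. Otherwise the rescaled $K$ has norm below $1/4$. The rescaled $\|z\|^2$ is symmetric about $1/2$, as seen by replacing $U$ with $U+\pi/2$. Hence $\mathbf P(\|Y\|\ge1/4)\ge1/2$. Since $\mathbf P(\xi\ge c\log s/\log\log s)\ge s^{-1/2}$ for large $s$,
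$$2\mathbf E\|B\|\ge\mathbf E\max_i|\xi_i|\|Y_i\|\ge c\log s/\log\log s.\qquad∎$$

**Concluding the proof of Theorem 1.** (a) By Lemma B.1, $L\to\infty$ in the bootstrap case. Apply Steps 2–5 above with $\eta=L^{-1/9}\vee N^{-1/3}\to0$. With probability at least $1-C\eta$,
$$|\tilde q_p-(q_p(m)\vee\tilde q_\beta)|\le C\eta\tilde q_p\quad\text{for all }s\le m\le\infty,\tag{B.1}$$
and $\tilde q_p>0$. This proves (4.1) and the stated rate. The bound (4.2) follows because $\mathbf P(\|\tilde K_m-K\|\le\varepsilon_p(m))\ge p$.

(b) Write $g_p=q_p(\infty)$. All statements involving the bootstrap hold with probability tending to one. By (B.1) and the hypothesis, $\tilde q_p=(1+o(1))g_p$. By (B.1) at levels $(\beta/2,\beta)$, we have $g_\beta\le(1+o(1))\tilde q_\beta$. For a sufficiently small fixed $h>0$, (A.9) therefore gives
$$g_{p-h}\ge(1+\eta/2)(g_\beta\vee\tilde q_\beta).$$

Ehrhard's (1983) inequality implies that $t\mapsto\Phi^{-1}(\mathbf P(\|G_0\|\le t))$ is concave, so $y\mapsto g_{\Phi(y)}$ is convex. Comparing slopes with the interval from $\beta$ to $p-h$ shows that $g_p-g_{p-h}$ and $g_{p+h}-g_p$ are both at least $c(h,\eta)g_p$.

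Next, apply (B.1) at levels $(\beta,p\pm h)$, both for $m$ and for $\infty$. This gives $q_{p\pm h}(m)=(1+o(1))g_{p\pm h}$ uniformly in $m$. Hence $q_{p-h}(m)<\tilde q_p<q_{p+h}(m)$ for all $m\ge s$. The coverage probability thus lies between $p-h-o(1)$ and $p+h+o(1)$. Let $h\downarrow0$.

(c) Applying (4.4) with $(m,\infty)$ in place of $(s,m)$ gives
$$q_p(\infty)\le(1+\eta)q_p(m)+C\eta^{-10}n/\sqrt m.$$
Combine this with (4.6) and adjust $\eta$ to obtain the stated bound. If $r\log^2(s)/s\to0$, the last display and Lemma B.1 give $q_p(m)\ge cn/\sqrt r$ for all $m\ge s$. The additive term is then negligible, and (a) supplies the matching lower bound. ∎

**Proof of Corollary 1.** Put $A=K+\lambda I$ and $\tilde A=\tilde K_s+\lambda I$. By Lemma B.1, Theorem 2 applies to $A^{-1/2}z$ with $R=2n/\lambda$. Let $\Delta_p^\circ$ be the output of Algorithm 1 on these vectors, using the same resampled indices as for $\tilde\Delta_p$. By (4.5) with $m=s$,
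$$\mathbf P\big(\Delta\le(1+\eta)\Delta_p^\circ+C\eta^{-10}n/(\lambda s)\big)\ge p-\eta.$$
Since $\tilde A\preceq(1+\Delta)A$, every symmetric $Q$ satisfies
$$\|A^{-1/2}QA^{-1/2}\|\le(1+\Delta)\|\tilde A^{-1/2}Q\tilde A^{-1/2}\|.$$
Thus $\Delta_p^\circ\le(1+\Delta)\tilde\Delta_p$, and dividing by $1+\Delta$ gives the result. ∎

## C Proofs of Propositions 1 and 2

The spectral distribution of the triangular kernel has a density. So for fixed $s$, the numbers $2\pi,W_1,\dots,W_s$ are almost surely rationally independent. By Weyl's theorem, the points $(jW_i+U_i)_{i\le s}$, $j\ge1$, are equidistributed on the torus. In particular, $\langle z_i,z_l\rangle/n\to1\{i=l\}$ as $n\to\infty$.

**Proof of Proposition 1.** Let $w_1,\dots,w_s$ be the bootstrap multiplicities, and let $n\to\infty$ with $s$ fixed.

- After division by $n$, the true and resampled operator-norm errors converge to $1/s$ and $\max_i|w_i-1|/s$.
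- After division by $n$, the true and resampled nuclear-norm errors converge to $2$ and $\frac1s\sum_i|w_i-1|$.
- The true entrywise error converges to 2, since all $s$ phases are close to zero at two distinct indices $j$. The resampled error is always at most $\frac2s\sum_i|w_i-1|$.

As $s\to\infty$, the classical occupancy limits give $\max_iw_i=(1+o_{\mathbf P}(1))\log s/\log\log s$ and $\frac1s\sum_i|w_i-1|\to2/e$ in probability. A diagonal choice of $n$ completes the proof. ∎

**Proof of Proposition 2.** Put $\vartheta=1/(10s)$ and consider the kernel $k'=(1-\vartheta)k+\vartheta$. Its spectral distribution is the mixture of $\rho$ with an atom of mass $\vartheta$ at zero. The pilot laws under $k$ and $k'$ therefore differ by at most $0.1$ in total variation.

Let $v=n^{-1/2}(1,\dots,1)$. Under $k'$, as $n\to\infty$,
$$\frac1n\,v^\top(\tilde K_m-K)v\to\frac1m\sum_{i\le m}\big(2\cos^2(U_i)\,1\{W_i=0\}-\vartheta\big)\quad\text{a.s.}$$
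The summands are centered and bounded, with variance at least $\vartheta$. For $m\ge Cs$, the Berry–Esseen theorem gives $\varepsilon_p(m)\ge cn\sqrt{\vartheta/m}$ under $k'$ when $n$ is large. So $\hat\varepsilon\ge cn/\sqrt{sm}$ has probability at least $0.9$ under $k'$, and hence at least $0.8$ under $k$. Under $k$, we have $\varepsilon_p(m)/n\to1/m$, as in the preceding proof. ∎
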